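\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for UAV-Enabled Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unmanned aerial vehicle (UAV) can coordinate asynchronous federated learning (AFL) by collecting stale gradients from ground devices over the air. Zhai, Yuan, Wang and Yang bounded the expected optimality gap of this scheme by estimating three coupled errors, caused by asynchrony, device selection and communication. In this paper, we prove their bound without estimating any of the three. We show that their receiver never amplifies the average energy of the uploaded gradients, after which the triangle inequality and the standard descent inequality finish the proof. The argument needs no statistical model of the gradients and gives a stronger bound. The original proof requires a condition on a growth parameter $\alpha_2$ that forces $\alpha_2\le 1/18$, although the statement omits it. Our proof covers all $\alpha_2\le 1-4/(18S^2-1)$, where $S$ is the staleness bound. We also show that some restriction is necessary, since the printed inequality can fail for every $\alpha_2\ge1$, and we give a corrected inequality that is valid for all $\alpha_2$.
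\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that remain at the edge devices. In a wireless network, much of its cost lies in uploading gradients. Over-the-air computation lowers this cost by letting the channel add the signals of devices that transmit together \cite{zhu}. The server then receives a distorted gradient, and a convergence analysis has to account for the distortion.

A common approach starts from the analysis of gradient descent with errors in \cite{fs} and splits the error according to its causes. The authors in \cite{liu} treat device selection and communication errors in this way for synchronous FL. Zhai, Yuan, Wang and Yang \cite{zhai} extend the approach to asynchronous FL (AFL) with an unmanned aerial vehicle (UAV) as the server, a scheme called UAV-AFL. Their main result \cite[Proposition 2]{zhai} bounds the expected optimality gap, and they use this bound as the objective of their system design. A later bound for asynchronous over-the-air FL is given in \cite{ma}, under a different update rule and different assumptions.

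The only earlier proof of \cite[Proposition 2]{zhai} known to us is the original one. It computes the communication error under a decorrelation model with equal gradient variances, and bounds the selection error by comparing selected and unselected devices. It then expands the asynchrony error over the preceding updates, which brings in the communication errors of those updates as well.

In this paper, we bound the size of the received gradient instead of its distance from the intended one. Our contributions are the following.
\begin{itemize}
\item We show by the Cauchy--Schwarz inequality that the receiver of \cite{zhai} does not amplify energy, whatever the gradients and channels are (Lemma~\ref{lem}).
\item We deduce a stronger form of the bound of \cite{zhai} (Proposition~\ref{main}), on a parameter range that contains the whole range of the original proof. Appendices~\ref{appA} and~\ref{appB} contain the complete argument.
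\item We show that the printed inequality is false if its growth parameter is left unrestricted (Proposition~\ref{counter}), and we correct it (Proposition~\ref{all}). The main proof does not use these two results.
\end{itemize}

Several ingredients are known. The descent step is that of \cite[Lemma 2.1]{fs}. Lemma~\ref{lem} is suggested by the classical fact that a linear minimum mean square error estimate has no more energy than its target \cite{kay}; here, however, the correlation model behind the estimator need not be true. Second moment bounds on the update are a familiar hypothesis in asynchronous optimization, e.g., \cite{desa}. Our counterexample uses the characteristic polynomial of delayed gradient descent on a quadratic, as studied in \cite{arjevani}.

\textit{Notations:} We write $\norm{\cdot}$ for the Euclidean norm and $\one$ for the all-ones vector. For a random vector $\yy$, we put $\rms{\yy}=(\E\norm{\yy}^2)^{1/2}$, which obeys the triangle inequality. Numbered items of \cite{zhai} refer to its arXiv version.

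\section{System Model}
This section recalls the parts of the model of \cite{zhai} that enter the convergence bound.

\subsection{Asynchronous Learning System}
There are $M$ devices with local losses $f_m:\mathbb{R}^D\to\mathbb{R}$, where $D$ is even. The goal is to minimize $F=\frac1M\sum_{m=1}^M f_m$. In time slot $k=1,\dots,K$, each device $m$ in a selected set $\cM_k$ uploads
\begin{align}
\bg_m(k)=\nabla f_m(\xx(k-\tau_{m,k})),
\end{align}
where $\tau_{m,k}$ is its staleness. In \cite[(8)]{zhai}, $\tau_{m,k}\ge1$ is the time since device $m$ was last selected; we also allow $\tau_{m,k}=0$. All devices start from a model $\xx(1)$ with finite second moment, so we set $\xx(k)=\xx(1)$ for $k\le1$.

The UAV forms an estimate $\hat\bg(k)$ of the average $\bg(k)$ of the uploaded gradients and performs the update
\begin{align}\label{update}
\xx(k+1)=\xx(k)-\tfrac1L\hat\bg(k),
\end{align}
where $L$ is the smoothness constant of Assumption~\ref{as1}.

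\subsection{Over-the-Air Aggregation}
We fix a slot and drop the index $k$. Sums run over $m\in\cM_k$, and $N=|\cM_k|$. As in \cite{liu}, each device normalizes its gradient by the mean $\bar g_m$ and variance $v_m$ of its entries, so that
\begin{align}\label{normal}
\bg_m=\bar g_m\one+\sqrt{v_m}\,\tilde\bg_m,\quad \one^\T\tilde\bg_m=0,\quad \norm{\tilde\bg_m}^2=D.
\end{align}
If $v_m=0$, any $\tilde\bg_m$ with the last two properties may be used. Let $u_m=|h_m|b_m$ be the product of the channel magnitude and the transmit amplitude. The UAV trajectory enters only through $u_m$. In real coordinates, the receiver \cite[(11)--(16)]{zhai} is
\begin{align}\label{receiver}
\hat\bg=\bar g\one+\zeta\Big(\sum u_m\tilde\bg_m+\nn\Big),\quad \bar g=\frac1N\sum\bar g_m.
\end{align}
The noise $\nn$ is independent of the past, and its entries have mean zero and variance $\sigma^2$ (written $\delta_n^2/2$ in \cite{zhai}). The denoising factor, fixed in \cite[Appendix B]{zhai}, is
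\begin{align}\label{zeta}
\zeta=\frac{\sum u_m\sqrt{v_m}}{NP},\qquad P=\sum u_m^2+\sigma^2.
\end{align}
The quality of the aggregation in slot $k$ is measured by
\begin{align}\label{gamma}
\gamma_k=N-\frac{(\sum u_m)^2}{P},
\end{align}
which is nonnegative by the Cauchy--Schwarz inequality.

The fractions in \eqref{zeta} and \eqref{gamma} are read as zero if $P=0$. If $\cM_k$ is empty or $k\le0$, we set $\hat\bg(k)=\mathbf 0$ and $\gamma_k=0$. The selection, trajectory and amplitudes are fixed before training.

\section{Convergence Analysis}
We list the assumptions in Section~\ref{sA}, recall the bound of \cite{zhai} in Section~\ref{sB}, and derive it in Section~\ref{sC}.

\subsection{Assumptions}\label{sA}
\begin{assumption}[Smoothness]\label{as1}
For all $\xx,\yy$, we have $\norm{\nabla F(\xx)-\nabla F(\yy)}\le L\norm{\xx-\yy}$.
\end{assumption}
\begin{assumption}[Strong convexity]\label{as2}
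There is $\mu>0$ such that $F(\yy)\ge F(\xx)+(\yy-\xx)^\T\nabla F(\xx)+\frac\mu2\norm{\yy-\xx}^2$ for all $\xx,\yy$.
\end{assumption}
These imply that $\mu\le L$ and that $F$ has a minimizer $\xx^\star$. Put
\[
\Delta_k=\E[F(\xx(k))-F(\xx^\star)],\qquad G_k=\rms{\nabla F(\xx(k))}.
\]
\begin{assumption}[Bounded staleness]\label{as3}
There is an integer $S\ge1$ such that $\tau_{m,k}\le S$ for all $m,k$.
\end{assumption}
\begin{assumption}[Gradient growth]\label{as4}
There are $\alpha_1,\alpha_2\ge0$ such that, in every slot $k$,
\begin{align}\label{growth}
G_{k-a}^2\le\alpha_1+\alpha_2G_k^2,\qquad 0\le a\le2S.
\end{align}
\end{assumption}
\begin{assumption}[Bounded heterogeneity]\label{as5}
For all $m,\xx$, we have $\norm{\nabla f_m(\xx)-\nabla F(\xx)}\le\delta$.
\end{assumption}

These are Assumptions 1--5 of \cite{zhai}, except that \eqref{growth} is required only in mean square rather than along every sample path. We do not need the correlation hypotheses \cite[(26), (27)]{zhai} or the equal variance hypothesis of \cite[Appendix B]{zhai}.

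\subsection{The Convergence Bound}\label{sB}
Define
\begin{align}
\Gamma_k&=18S^2+24\Big(1-\frac{|\cM_k|}{M}\Big)^2+18S\sum_{j=k-S}^k\gamma_j,\label{Gamma}\\
\rho_k&=1-\frac\mu L(1-\alpha_2\Gamma_k).
\end{align}
Thus $\Gamma_k$ is the function $g(\mathbf q_k,\mathbf a_k,\mathbf b_k)$ of \cite{zhai}, and the conclusion of \cite[Proposition 2]{zhai} reads
\begin{align}\label{bound}
\Delta_{K+1}&\le\Delta_1\prod_{k=1}^K\rho_k\notag\\
&\quad+\sum_{k=1}^K\frac{\Gamma_k(\alpha_1+\delta^2)+6\delta^2}{2L}\prod_{j=k+1}^K\rho_j.
\end{align}
It is stated under Assumptions 1--5 together with \cite[Corollary 1]{zhai}, whose estimate, in expectation, is
\begin{align}\label{comm}
\rms{\hat\bg(k)-\bg(k)}^2\le\gamma_k(\delta^2+\alpha_1+\alpha_2G_k^2).
\end{align}

The proof in \cite[Appendix C]{zhai} multiplies a lower bound on the squared gradient norm by $1-\alpha_2\Gamma_k$. It therefore requires
\begin{align}\label{orig}
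\alpha_2\Gamma_k\le1,\quad\text{that is,}\quad\rho_k\le1,\qquad k=1,\dots,K.
\end{align}
This condition is missing from the statement, but it is imposed directly afterwards in \cite[Section V-A]{zhai}. Since $\Gamma_k\ge18S^2$, it forces $\alpha_2\le1/18$.

\subsection{Analysis via the Received Energy}\label{sC}
The following lemma is all that we need to know about the channel and the receiver.

\begin{lemma}\label{lem}
For the receiver \eqref{receiver}--\eqref{zeta} and any nonempty $\cM_k$,
\begin{align}
\E\norm{\hat\bg(k)}^2\le\frac1{|\cM_k|}\sum_{m\in\cM_k}\E\norm{\bg_m(k)}^2.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Each $\nabla f_m$ grows at most linearly, by Assumptions~\ref{as1} and~\ref{as5}. Hence Lemma~\ref{lem} shows inductively that all iterates and gradients have finite second moments. It also lets us bound the total error
\[
\ee(k)=\nabla F(\xx(k))-\hat\bg(k)
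\]
by adding the sizes of its two terms. This crude estimate already gives more than \eqref{bound}.

\begin{proposition}\label{main}
Let Assumptions~\ref{as1}--\ref{as5} hold with $\alpha_2<1$, and put $c=1+4/(1-\alpha_2)$. Then, in every slot,
\begin{align}\label{step}
\Delta_{k+1}\le\Big(1-\frac\mu L\Big)\Delta_k+\frac{c(\alpha_1+\delta^2)}{2L}.
\end{align}
Consequently, \eqref{bound} holds whenever
\begin{align}\label{range}
\alpha_2\le1-\frac4{18S^2-1}.
\end{align}
In particular, it holds for all $\alpha_2\le3/4$, and hence under \eqref{orig}.
\end{proposition}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{remark}
The simulations in \cite{zhai} use $S=50$ and $\alpha_2=0.1$. These values violate \eqref{orig} but satisfy \eqref{range}. For them, \eqref{step} replaces $\Gamma_k\ge45000$ by $c=49/9$.
\end{remark}

\begin{remark}
For fixed constants satisfying \eqref{range}, iterating \eqref{step} gives one bound that is at least as good as \eqref{bound} for every trajectory, selection and power allocation. The dependence of \eqref{bound} on these variables therefore does not certify that one design learns better than another. A design may still affect the admissible $\alpha_1$, and the experiments of \cite{zhai} are a separate matter. The underlying reason is that Assumption~\ref{as4} with $\alpha_2<1$ amounts to a bounded gradient assumption, which is known to be restrictive under strong convexity \cite{nguyen}.
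\end{remark}

\section{Range of Validity}
In this section, we examine the values of $\alpha_2$ outside \eqref{range}.

\subsection{Necessity of a Restriction}
\begin{proposition}\label{counter}
For every $\alpha_2\ge1$, there is a deterministic noiseless system with $M=S=D=2$ that satisfies Assumptions~\ref{as1}--\ref{as5} and \eqref{comm} for all $k\ge1$, but violates \eqref{bound} for all large $K$. For a suitable finite $K$, there are also such examples with $\sigma>0$, and with $\alpha_2$ slightly below $1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

The further hypotheses of \cite{zhai} do not repair the statement. The example selects one device per slot, so decorrelation between devices and equality of variances hold trivially. The remaining hypothesis, $\E[\tilde\bg_m\tilde\bg_m^\T]=\mathbf I$, cannot hold literally for any normalized gradient, because $\one^\T\tilde\bg_m=0$. Only its diagonal is used in \cite{zhai}, and that part holds in the example, where $\tilde\bg_m=\pm(1,-1)^\T$.

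We do not determine the exact threshold for \eqref{bound} in the interval $1-4/(18S^2-1)<\alpha_2<1$. Every $\rho_k$ exceeds $1$ there, so this interval lies outside \eqref{orig}.

\subsection{A Bound for All Growth Parameters}
A small change in the argument removes the restriction on $\alpha_2$. It also shows that the proof of \eqref{bound} under \eqref{orig} does not depend on allowing the lag $a=0$ in \eqref{growth}.

\begin{proposition}\label{all}
Let Assumptions~\ref{as1}--\ref{as5} hold. If $\alpha_2\le1/13$, then \eqref{bound} holds. Otherwise, it holds with each $\rho_k$ replaced by $13\alpha_2$. When all $\tau_{m,k}\ge1$, both claims require \eqref{growth} only for $1\le a\le2S$.
\end{proposition}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

\section{Conclusions}
We derived the UAV-AFL convergence bound of \cite{zhai} from one energy inequality for the receiver and one descent step. The proof uses no error decomposition, no expansion over the staleness window and no correlation model, and it gives a stronger bound on a larger parameter range. We also showed that the printed inequality needs a restriction on $\alpha_2$, and gave a version that needs none.

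\appendices
\section{Proof of Lemma~\ref{lem}}\label{appA}
Drop the index $k$, and let $\E_{\nn}$ denote expectation over the current noise alone. Then
\begin{align*}
\E_{\nn}\norm{\hat\bg}^2
&\overset{(a)}{=}D\bar g^2+\zeta^2\Big(\Big\lVert\sum u_m\tilde\bg_m\Big\rVert^2+D\sigma^2\Big)\\
&\overset{(b)}{\le}D\bar g^2+DNP\zeta^2\\
&\overset{(c)}{\le}\frac DN\sum(\bar g_m^2+v_m)\overset{(d)}{=}\frac1N\sum\norm{\bg_m}^2.
\end{align*}
Here $(a)$ and $(d)$ use \eqref{normal} and $\E\nn=\mathbf 0$. The other two steps use the Cauchy--Schwarz inequality. For $(b)$, it gives $\norm{\sum u_m\tilde\bg_m}^2\le DN\sum u_m^2$. For $(c)$, it gives $\bar g^2\le\frac1N\sum\bar g_m^2$ and
\[
(NP\zeta)^2=\Big(\sum u_m\sqrt{v_m}\Big)^2\le P\sum v_m.
\]
Averaging over the past proves the lemma.

\section{Proof of Proposition~\ref{main}}\label{appB}
We first recall the two standard inequalities behind \cite[Lemma 2.1]{fs}. For any $\xx,\dd$, Assumption~\ref{as1} gives $F(\xx-\dd/L)\le F(\xx)-\dd^\T\nabla F(\xx)/L+\norm{\dd}^2/(2L)$. Taking $\xx=\xx(k)$ and $\dd=\hat\bg(k)$ and completing the square, we get
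\begin{align}\label{descent}
\Delta_{k+1}\le\Delta_k-\frac{G_k^2}{2L}+\frac{\rms{\ee(k)}^2}{2L}.
\end{align}
Minimizing both sides of Assumption~\ref{as2} over $\yy$ gives
\begin{align}\label{PL}
G_k^2\ge2\mu\Delta_k.
\end{align}

Now put $R=\sqrt{\alpha_1/(1-\alpha_2)}$. By \eqref{growth} with $a=0$, we have $G_j\le R$ for all $j\le K$. Assumption~\ref{as5} then gives $\rms{\bg_m(k)}\le R+\delta$, so $\rms{\hat\bg(k)}\le R+\delta$ by Lemma~\ref{lem}. The triangle and Cauchy--Schwarz inequalities yield
\begin{align}\label{err}
\rms{\ee(k)}^2\le(2R+\delta)^2\le c(\alpha_1+\delta^2).
\end{align}
Substituting \eqref{PL} and \eqref{err} into \eqref{descent} proves \eqref{step}.

Under \eqref{range}, we have $c\le18S^2\le\Gamma_k$. Since also $0\le1-\mu/L\le\rho_k$, iterating \eqref{step} gives \eqref{bound} term by term. This completes the proof.

\begin{remark}
One may instead read \cite[Proposition 2]{zhai} as assuming \eqref{comm} for an unspecified receiver. Lemma~\ref{lem} is then unnecessary. Since $\rms{\bg(k)}\le R+\delta$ and $\alpha_1+\alpha_2R^2=R^2$,
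\begin{align*}
\rms{\ee(k)}^2&\le\big(2R+\delta+\sqrt{\gamma_k(R^2+\delta^2)}\big)^2\\
&\le6(1+\gamma_k)(R^2+\delta^2).
\end{align*}
For $\alpha_2\le2/3$, and in particular under \eqref{orig}, this is at most $\Gamma_k(\alpha_1+\delta^2)$. Hence \eqref{bound} follows as before.
\end{remark}

\section{Proof of Proposition~\ref{counter}}\label{appC}
The polynomial $t^3-t^2+1$ changes sign on $(-4/5,0)$, so it has a root $w$ there. Its roots have product $-1$, so another root $z$ satisfies $|z|^2\ge1/|w|>5/4$. Identify $\mathbb R^2$ with $\mathbb C$ and define
\begin{align}\label{orbit}
\xx(k)=z^k+\eta w^k+(-1)^k\beta,\qquad k\ge-1,
\end{align}
where
\[
\eta=\frac{z-z^{-1}}{w^{-1}-w},\qquad\beta=\frac{z-1+\eta(w-1)}2.
\]
Substitution shows that $\xx(-1)=\xx(0)=\xx(1)$ and
\begin{align}\label{rec}
\xx(k+1)=\xx(k)-\xx(k-2)-(-1)^k\beta,\qquad k\ge1.
\end{align}

For $m=1,2$, let $f_m(\xx)=\frac12\norm{\xx}^2+(-1)^m\langle\beta,\xx\rangle$, with the real inner product. Then $F(\xx)=\frac12\norm{\xx}^2$, and Assumptions~\ref{as1}, \ref{as2} and~\ref{as5} hold with $L=1$, $\mu=1/(1000\alpha_2)$ and $\delta=|\beta|$.

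In slot $k$, select only the device $m\equiv k\pmod2$, with a fixed gain $u_m=u>0$, and let $\sigma=0$. The staleness rule of \cite{zhai} gives each upload staleness $2$, so Assumption~\ref{as3} holds with $S=2$. Reception is exact, so \eqref{comm} holds and \eqref{update} coincides with \eqref{rec}. The iterates are therefore given by \eqref{orbit}.

Since $\norm{\xx(k)}=|z|^k+O(1)$ and $|z|>1$, we have $\norm{\xx(k-a)}+\delta\le\norm{\xx(k)}$ for $1\le a\le4$ and all large $k$. Hence there is $\alpha_1>0$ such that
\begin{align}\label{strict}
(\norm{\xx(k-a)}+\delta)^2<\alpha_1+\norm{\xx(k)}^2
\end{align}
for all $k\ge1$ and $1\le a\le4$. As $\alpha_2\ge1$ and $\alpha_1>0$, Assumption~\ref{as4} holds with strict inequality, including at $a=0$.

In this system $\gamma_k=0$, $\Gamma_k=72+6=78$ and $\rho_k<1.078$. The right side of \eqref{bound} is thus $O(1.078^K)$. The left side is asymptotic to $\frac12|z|^{2K+2}$, where $|z|^2>1.25$. So \eqref{bound} fails for all large $K$. The failure is not caused by a loose choice of $\mu$: appending two coordinates of curvature $\mu$, started at zero, makes $\mu$ exact and changes neither side.

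Finally, fix such a $K$ and let $\sigma>0$. With one selected device, $\gamma_k=\sigma^2/(u^2+\sigma^2)$, and \eqref{normal}--\eqref{zeta} give
\begin{align}\label{single}
\rms{\hat\bg(k)-\bg(k)}^2=\gamma_kD\,\E v_m(k)\le\gamma_k\rms{\bg(k)}^2.
\end{align}
By induction on $k$, the iterates up to $\xx(K+1)$ converge in mean square to \eqref{orbit} as $\sigma\to0$. At $\sigma=0$, the following finitely many inequalities are strict: those in \eqref{growth}, the violation of \eqref{bound}, and $\rms{\bg(k)}^2<\alpha_1+\alpha_2G_k^2$, which follows from \eqref{strict}. They therefore persist for small $\sigma>0$ and under a small decrease of $\alpha_2$. The last of them, together with \eqref{single}, gives \eqref{comm}. Starting from $\alpha_2=1$ yields examples with $\alpha_2<1$.

\section{Proof of Proposition~\ref{all}}\label{appD}
Fix $k$ and put $A=(\alpha_1+\alpha_2G_k^2)^{1/2}$. The gradients uploaded in slots $k-1$ and $k$ were computed at models that lag $\xx(k)$ by at most $S+1\le2S$ slots. These lags are positive if every staleness is positive. Assumptions~\ref{as4} and~\ref{as5} and Lemma~\ref{lem} show that $\rms{\hat\bg(k-1)}$ and $\rms{\hat\bg(k)}$ are at most $A+\delta$. By Assumption~\ref{as1}, \eqref{update}, and \eqref{growth} with $a=1$,
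\[
G_k\le G_{k-1}+\rms{\hat\bg(k-1)}\le2A+\delta.
\]
Hence $\rms{\ee(k)}^2\le(3A+2\delta)^2\le13(A^2+\delta^2)$, and \eqref{descent} gives
\[
\Delta_{k+1}\le\Delta_k+\frac{13\alpha_2-1}{2L}G_k^2+\frac{13(\alpha_1+\delta^2)}{2L}.
\]
Recall that $\Gamma_k\ge18$. If $13\alpha_2\le1$, then \eqref{PL} bounds the sum of the first two terms on the right by $\rho_k\Delta_k$. Otherwise, as in \cite[Section 3.1]{fs}, we use $G_k^2\le2L\Delta_k$, which follows from
\[
F(\xx^\star)\le F\big(\xx-\tfrac1L\nabla F(\xx)\big)\le F(\xx)-\tfrac1{2L}\norm{\nabla F(\xx)}^2.
\]
The sum of the first two terms is then at most $13\alpha_2\Delta_k$. Iterating over $k$ proves both claims.

\end{document}
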